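# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS: A DIRECT PROOF OF BURKE'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program with $C^1$ data and a stationary point satisfying the linear independence condition and Dunn's nondegeneracy condition. Burke proved that linearizations converging to such a point identify its active constraints in finitely many steps exactly when the associated projected gradients tend to zero. We give a short proof under the same hypotheses. It starts from the definition of the Clarke normal cone, and its only tool beyond elementary calculus and linear algebra is the inverse function theorem. It needs no multipliers at the iterates, no theorem of the alternative, and no normal cone calculus. The proof also gives the sharp asymptotic threshold below which the projected gradient forces identification.

**Key words.** active constraints, projected gradient, nondegeneracy, linear independence condition

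**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

This paper concerns the active constraints of the problem

$$
\text{NLP:}\qquad
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & g_j(x)\le 0,\quad j=1,\dots,s,\\
& g_j(x)=0,\quad j=s+1,\dots,m,
\end{array}
$$

in which $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are continuously differentiable. Let $\Omega$ be the feasible region, and for $\bar x\in\Omega$ put

$$I(\bar x):=\{j\in\{1,\dots,s\}:g_j(\bar x)=0\}.$$

The question is when an iteration converging to $\bar x$ reveals $I(\bar x)$ after finitely many steps. Calamai and Moré [3] and Burke and Moré [2] studied it for feasible iterates and convex regions. Burke [1] treated infeasible iterates and nonconvex regions by linearizing the constraints. His main result [1, Thm. 6.2] assumes nondegeneracy and the linear independence (LI) condition at $\bar x$. It says that the linearized constraints eventually have active set $I(\bar x)$ if and only if the projected gradients tend to zero. We reprove it, with its hypotheses unchanged, as Theorem 4.1.

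The proof in [1] works with normal cones and has four ingredients:

- (a) Clarke's description of the normal cone to $\Omega$ under the Mangasarian–Fromovitz constraint qualification (MFCQ);
- (b) the formulas for the normal cone to a polyhedron (Farkas' lemma) and for its relative interior;
- (c) the Moreau decomposition, which together with (b) attaches multipliers to each iterate;
- (d) a subsequence argument that bounds these multipliers and passes to the limit.

The closest later treatment known to us is that of Lewis and Wright [8], in the wider setting of composite optimization. They use a nonsmooth chain rule and an argument of type (d). Since they start from approximate multipliers, (b) and (c) are still needed to reach Burke's statement. Under the LI condition one can replace (d) by solving for the multipliers, but (a)–(c) remain. The theorem of Hare and Lewis [6] rests on partial smoothness and prox-regularity, which $C^1$ data need not supply.

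The proof below uses none of (a)–(d). We take the active constraints as local coordinates. Differentiation along lines in these coordinates turns nondegeneracy into positivity of certain partial derivatives of $-f$. If an iterate misses an active constraint, then the corresponding coordinate direction lies in its tangent cone, and that partial derivative keeps the projected gradient away from zero. If no constraint is missed, the Cauchy–Schwarz inequality shows that the projected gradient is small.

The individual devices have precedents. For linear constraints and feasible iterates, Calamai and Moré [3, §4] test the projected gradient against a direction orthogonal to all active gradients but one. Here that direction moves with the iterate. Changing coordinates and approximating normals by nearest points are standard techniques [11, Chap. 6]. Our contribution is to obtain all of Burke's theorem from a single inverse Jacobian, including the step from Dunn's condition to strict complementarity.

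In §2 we describe the linearization and record two inequalities for projections. Nondegeneracy is treated in §3, and the proof is completed in §4. The remaining material is not needed for that proof: a sharp threshold at the end of §4, an application in §5, and, in Appendix A, the same argument for Burke's companion theorem under the MFCQ.

All norms and distances are Euclidean, and $e_j$ is the $j$th unit coordinate vector. We write $P_C$ for the projection onto a closed convex set $C$, and $\operatorname{ri}S$ for the interior of $S$ relative to its affine hull.

## 2. The linearization and its projected gradient

For $x\in\mathbb R^n$ and $r\in\mathbb R^m$, define as in [1]

$$
L\Omega(x,r):=\left\{y\ \middle|\
\begin{array}{ll}
g_j(x)+\langle\nabla g_j(x),y-x\rangle\le r_j, & j=1,\dots,s\\
g_j(x)+\langle\nabla g_j(x),y-x\rangle= r_j, & j=s+1,\dots,m
\end{array}\right\}.
$$

For $y\in L\Omega(x,r)$, let $A=A(x,r,y)$ be the set of indices $j\le s$ at which equality holds. The directions $d$ with $y+td\in L\Omega(x,r)$ for small $t>0$ form the closed convex cone

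$$
T_A(x):=\{d:\ \langle\nabla g_j(x),d\rangle\le0\ \ (j\in A),\quad \langle\nabla g_j(x),d\rangle=0\ \ (s<j\le m)\}.
$$

This is therefore the tangent cone to $L\Omega(x,r)$ at $y$.

**DEFINITION 2.1.** A sequence $\{(x^k,r^k,y^k)\}$ is *admissible* for $\bar x\in\Omega$ if it converges to $(\bar x,0,\bar x)$ and $y^k\in L\Omega(x^k,r^k)$ for every $k$. Its active sets, tangent cones, and projected gradients are

$$A^k:=A(x^k,r^k,y^k),\qquad T^k:=T_{A^k}(x^k),\qquad p^k:=P_{T^k}(-\nabla f(x^k)).$$

Since $g_j(x^k)+\langle\nabla g_j(x^k),y^k-x^k\rangle-r_j^k\to g_j(\bar x)$, we have

$$A^k\subset I(\bar x)\quad\text{for all large }k.\tag{2.1}$$

If $d=-p^k$ or $d\in T^k$, then $p^k+td\in T^k$ for $0\le t\le1$. Thus $\|\nabla f(x^k)+p^k+td\|^2$ has a nonnegative derivative at $t=0$; that is, $\langle\nabla f(x^k)+p^k,d\rangle\ge0$. The two choices of $d$ give

$$\|p^k\|^2\le\langle-\nabla f(x^k),p^k\rangle\tag{2.2}$$

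and

$$\langle-\nabla f(x^k),d\rangle\le\|p^k\|\,\|d\|\quad\text{for all }d\in T^k.\tag{2.3}$$

## 3. Stationarity and nondegeneracy

A vector $v$ is *perpendicular* to $\Omega$ at $z\in\Omega$ if $z$ is a nearest point of $\Omega$ to $z+v$. Consider all limits of sequences $\lambda_kv^k$, where $\lambda_k\ge0$, $v^k$ is perpendicular to $\Omega$ at $z^k$, $z^k\to\bar x$, and $v^k\to0$. Their closed convex hull is the Clarke normal cone $N(\bar x|\Omega)$ [4]. The formula printed in [1, §3] omits the hull, and everything below holds under either reading.

**DEFINITION 3.1.** A point $\bar x\in\Omega$ is a *nondegenerate stationary point*, in the sense of Dunn [5], if

$$-\nabla f(\bar x)\in\operatorname{ri}N(\bar x|\Omega).$$

The *LI condition* holds at $\bar x$ if the gradients $\nabla g_j(\bar x)$, $j\in I(\bar x)\cup\{s+1,\dots,m\}$, are linearly independent.

Assume the LI condition. Deleting the constraints that are inactive at $\bar x$ does not change $\Omega$ near $\bar x$, so it does not change $N(\bar x|\Omega)$. By (2.1), it also leaves $A^k$, $T^k$, and $p^k$ unchanged for large $k$. In the proofs of §§3 and 4 we may therefore take

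$$I(\bar x)=\{1,\dots,s\}.$$

Choose linear functions $g_{m+1},\dots,g_n$ so that $G:=(g_1,\dots,g_n)$ has an invertible Jacobian at $\bar x$, and set

$$Q:=\mathbb R_-^s\times\{0\}^{m-s}\times\mathbb R^{n-m},\qquad D(x):=G'(x)^{-1},\qquad u:=-D(\bar x)^T\nabla f(\bar x).$$

Then $\Omega=\{x:G(x)\in Q\}$, and $D$ is defined and continuous near $\bar x$.

**LEMMA 3.1.** *Let $\bar x$ be a nondegenerate stationary point satisfying the LI condition. With the notation above,*

(1) *$\langle u,q\rangle\le0$ for all $q\in Q$;*

(2) *$u_j>0$ for $j=1,\dots,s$.*

*Proof.* (1) Let $q\in Q$, and let $v$ be perpendicular to $\Omega$ at a point $z$ near $\bar x$. The inverse function theorem gives a $C^1$ curve $c$ with $c(0)=z$ and $G(c(t))=G(z)+tq$, so that $c'(0)=D(z)q$. Because $Q$ is a convex cone, $c(t)\in\Omega$ for small $t\ge0$. Hence $\|z+v-c(t)\|^2$ has a nonnegative derivative at $t=0$, which says that $\langle v,D(z)q\rangle\le0$. Scaling, passing to limits, and taking the closed convex hull, we obtain

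$$\langle w,D(\bar x)q\rangle\le0\quad\text{for all }w\in N(\bar x|\Omega),\ q\in Q.\tag{3.1}$$

Now take $w=-\nabla f(\bar x)$.

(2) Put $a:=\nabla g_j(\bar x)$. For $t>0$, let $\bar x+h_t$ be a nearest point of the closed set $\Omega$ to $\bar x+ta$. Comparison with $\bar x$ gives $\|ta-h_t\|\le\|ta\|$, or

$$\|h_t\|^2\le2t\langle a,h_t\rangle.\tag{3.2}$$

In particular $h_t=O(t)$, so $0\ge g_j(\bar x+h_t)=\langle a,h_t\rangle+o(t)$ as $t\downarrow0$. Substituting this in (3.2) yields $h_t=o(t)$. The vector $ta-h_t$ is perpendicular to $\Omega$ at $\bar x+h_t$, and $t^{-1}(ta-h_t)\to a$. Thus $a\in N(\bar x|\Omega)$.

The affine hull of $N(\bar x|\Omega)$ is therefore a subspace containing $a$. By nondegeneracy, $w:=-\nabla f(\bar x)-\varepsilon a$ lies in $N(\bar x|\Omega)$ for some $\varepsilon>0$. Since $\langle a,D(\bar x)e_j\rangle=1$, inequality (3.1) with $q=-e_j$ reads $u_j\ge\varepsilon$. □

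## 4. Constraint identification

**THEOREM 4.1** (Burke [1, Thm. 6.2]). *Let $\bar x$ be a nondegenerate stationary point of NLP satisfying the LI condition, and let $\{(x^k,r^k,y^k)\}$ be admissible for $\bar x$. Then $A^k=I(\bar x)$ for all large $k$ if and only if $p^k\to0$.*

*Proof.* Let $k$ be large. If $A^k=I(\bar x)$, then $G'(x^k)p^k\in Q$ because $p^k\in T^k$. By (2.2) and Part (1) of Lemma 3.1,

$$\|p^k\|^2\le\langle-\nabla f(x^k)-G'(x^k)^Tu,\ p^k\rangle,$$

and hence

$$\|p^k\|\le\|\nabla f(x^k)+G'(x^k)^Tu\|.\tag{4.1}$$

The right-hand side tends to zero by the definition of $u$. This proves the "only if" statement.

If $A^k\ne I(\bar x)$, choose $j\in I(\bar x)\setminus A^k$. The vector $D(x^k)e_j$ is orthogonal to $\nabla g_l(x^k)$ for every $l\ne j$, so it lies in $T^k$. By (2.3),

$$\|p^k\|\ge\beta(x^k),\qquad\text{where}\quad\beta(x):=\min_{1\le l\le s}\frac{\langle-\nabla f(x),D(x)e_l\rangle}{\|D(x)e_l\|}.\tag{4.2}$$

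Now $\beta(x^k)\to\beta(\bar x)=\min_{l\le s}u_l/\|D(\bar x)e_l\|$, which is positive by Part (2) of Lemma 3.1. So if $p^k\to0$, this case occurs only finitely often. □

Inequality (4.2) also shows how small the projected gradient must be. The resulting constant is analogous to the modulus of identifiability that Lewis and Tian give for max functions [7, Ex. 2.5].

**COROLLARY 4.1.1.** *Let $\bar x$ be as in Theorem 4.1, with $I(\bar x)\neq\emptyset$. For $j\in I(\bar x)$, let $S_j$ be the span of the gradients at $\bar x$ of the equality constraints and of the active inequalities other than $g_j$. Then*

$$\gamma:=\min_{j\in I(\bar x)}\operatorname{dist}(\nabla f(\bar x)\,|\,S_j)$$

*is positive, and every admissible sequence with $\limsup\|p^k\|<\gamma$ has $A^k=I(\bar x)$ for all large $k$. No larger constant has this property.*

*Proof.* Let $S$ be the span of $\nabla g_1(\bar x),\dots,\nabla g_m(\bar x)$, and choose the gradients of $g_{m+1},\dots,g_n$ to be a basis of $S^\perp$. Part (1) of Lemma 3.1 gives $u_l=0$ for $l>m$, so $\nabla f(\bar x)\in S$. For $j\le s$, the vector $d_j:=D(\bar x)e_j$ spans $S\cap S_j^\perp$. Hence $\operatorname{dist}(\nabla f(\bar x)|S_j)=u_j/\|d_j\|$. Thus $\gamma=\beta(\bar x)>0$, and identification follows from (4.2).

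For the last assertion, let $j$ attain the minimum. Take $x^k=y^k=\bar x$ and $r^k=e_j/k\in\mathbb R^m$, so that $A^k=I(\bar x)\setminus\{j\}$. Put $w:=-\nabla f(\bar x)-\gamma d_j/\|d_j\|\in S$. For $l\le s$, the coefficient of $\nabla g_l(\bar x)$ in $w$ is $\langle w,d_l\rangle\ge u_l-\gamma\|d_l\|\ge0$, and it vanishes for $l=j$. Therefore $\langle w,p^k\rangle\le0$, and (2.2) gives $\|p^k\|\le\|\nabla f(\bar x)+w\|=\gamma$. □

## 5. Application to sequential quadratic programming

Consider the following basic case of the subproblems in [1, §7]. Let $H_k$ be symmetric, let $w^k$ be an error in the gradient, and suppose that $y^k$ is stationary for

$$\min\left\{\langle\nabla f(x^k)+w^k,y-x^k\rangle+\tfrac12\langle y-x^k,H_k(y-x^k)\rangle:\ y\in L\Omega(x^k,r^k)\right\}.$$

This means that $\langle\nabla f(x^k)+w^k+H_k(y^k-x^k),d\rangle\ge0$ for all $d\in T^k$. Taking $d=p^k$ and using (2.2), we find

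$$\|p^k\|\le\|w^k+H_k(y^k-x^k)\|.$$

Suppose the sequence is admissible for a point $\bar x$ as in Corollary 4.1.1, and $\{H_k\}$ is bounded. Then $I(\bar x)$ is identified in finitely many steps whenever $\limsup\|w^k\|<\gamma$.

## Appendix A

Burke deduces Theorem 4.1 from a result that assumes the MFCQ in place of the LI condition and does not require nondegeneracy. The two estimates of §4 prove that result too. Here we do use Farkas' lemma: if $v$ lies outside a finitely generated convex cone $K$, then some $d$ satisfies $\langle v,d\rangle>0$ and $\langle w,d\rangle\le0$ for all $w\in K$.

The MFCQ [9] holds at $\bar x\in\Omega$ if the gradients of the equality constraints at $\bar x$ are linearly independent, and some vector $z$ orthogonal to them satisfies $\langle\nabla g_j(\bar x),z\rangle<0$ for all $j\in I(\bar x)$. The dual formulation in [1] is equivalent to this one by Motzkin's theorem of the alternative [10, Chap. 2].

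Following [8], call $A\subset I(\bar x)$ *sufficient* if there are scalars $\mu_j$ with

$$-\nabla f(\bar x)=\sum_{j\in A\cup\{s+1,\dots,m\}}\mu_j\nabla g_j(\bar x),\qquad\mu_j\ge0\ \ (j\in A).$$

In the terminology of [1], such a set identifies $(\bar x,-\nabla f(\bar x))$ as a member of the graph of the normal cone map of $L\Omega(\bar x,0)$.

**THEOREM A.1** (Burke [1, Thm. 6.1]). *Let the MFCQ hold at $\bar x\in\Omega$, and let $\{(x^k,r^k,y^k)\}$ be admissible for $\bar x$. Then $A^k$ is sufficient for all large $k$ if and only if $p^k\to0$.*

*Proof.* There are finitely many index sets. Fix one, $A$, that occurs infinitely often, and consider only those $k$ with $A^k=A$. By (2.1), $A\subset I(\bar x)$. It is enough to show that $p^k\to0$ if $A$ is sufficient, and that $\liminf\|p^k\|>0$ if it is not.

If $A$ is sufficient, then $\langle\sum_j\mu_j\nabla g_j(x^k),p^k\rangle\le0$. By (2.2),

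$$\|p^k\|\le\Big\|\nabla f(x^k)+\sum_j\mu_j\nabla g_j(x^k)\Big\|\to0.$$

Otherwise, Farkas' lemma gives $d\in T_A(\bar x)$ with $\langle-\nabla f(\bar x),d\rangle>0$. After adding a small positive multiple of $z$, we also have $\langle\nabla g_j(\bar x),d\rangle<0$ for $j\in A$. Let $d^k$ be the projection of $d$ onto $\{\nabla g_j(x^k):s<j\le m\}^\perp$. These gradients are independent at $\bar x$, so $d^k\to d$. Thus $d^k\in T^k$ for large $k$, and (2.3) gives

$$\liminf\|p^k\|\ge\langle-\nabla f(\bar x),d\rangle/\|d\|>0.\qquad\square$$

*Remark.* The statement about faces in [1, Cor. 6.1.1] is not needed for either theorem, and its "only if" part fails as printed. In $\mathbb R^2$, take $f(x)=-x_1-2x_2$ with the constraints $x_1\le0$, $x_2\le0$, and $x_1+x_2\le0$. The origin is nondegenerate and satisfies the MFCQ. For $x^k=y^k=0$ and $r^k=(1/k,1/k,0)$, the active set is $\{3\}$, and equality in the third constraint cuts out exactly the face $\{0\}$ of $L\Omega(0,0)$. Yet $p^k=(-\tfrac12,\tfrac12)$ for every $k$.
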